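\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand\C{\mathbb{C}}
\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\Q{\mathbb{Q}}
\newcommand\E{\mathbf{E}}
\renewcommand\P{\mathbf{P}}
\renewcommand\Im{\operatorname{Im}}
\renewcommand\Re{\operatorname{Re}}
\newcommand\Tr{\operatorname{Tr}}
\newcommand\covol{\operatorname{covol}}
\newcommand\ep{\varepsilon}

\begin{document}

\title{The visible holes of Littlewood polynomials and their derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Plots of the roots of all polynomials of degree $n$ with coefficients $\pm1$ show holes of different sizes at the roots of unity. Yet H.~Nguyen and O.~Nguyen proved that, for a random such polynomial, the distance to the nearest root has order $1/n$ at every point of the unit circle. We ask what the plots are showing.

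We prove that at a fixed primitive $d$-th root of unity, the expected density of non-real roots has a hole whose radius has order $n^{-1-\phi(d)/4}$. For the derivative of fixed order $\rho$, this becomes $n^{-1-(2\rho+1)\phi(d)/4}$. The profile of the hole is an explicit theta series of the cyclotomic field. When $\phi(d)\ge4$ it has no limit, and oscillates quasi-periodically in $\log n$. Within $O(1/n)$ of the circle and away from the real axis, there are no other holes of polynomial size.
\end{abstract}

\maketitle

\section{Introduction}

The roots of polynomials with coefficients $\pm1$, or Littlewood polynomials, form a well-known picture \cite{BCD}, in which the brightness of a pixel records the number of roots that it contains. The fractal patterns away from the unit circle were recently studied by Michelen and Yakir \cite{MY2}. On the circle one sees holes: large ones at $\pm1$, smaller ones at the roots of unity of order $3$, $4$ and $6$, and still smaller ones at other roots of unity. A deterministic repulsion from these points is known. Borwein and Pinner \cite[Theorem 1]{BP} showed that if a $\{-1,0,1\}$ polynomial of degree $n$ does not vanish at a primitive $d$-th root of unity $\zeta$, then its roots are at distance $\gg n^{-1-\lceil\phi(d)/2\rceil}$ from $\zeta$. Here $\phi$ is Euler's function. This is a worst-case bound, while the picture shows an average.

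To study the average, let $\xi_j$ be independent uniform signs, fix an integer $\rho\ge0$, and put
$$f(z)=f_{\rho,n}(z)=\sum_{j=0}^n w_j\xi_jz^j,\qquad w_j=\binom j\rho .$$
Thus $f_{0,n}$ is a Kac polynomial and $f_{\rho,n}=z^\rho f_{0,n}^{(\rho)}/\rho!$. Following Michelen's work at $\pm1$ \cite{M}, Nguyen and Nguyen \cite{NN} proved that the distance from any given point of the unit circle to the nearest root of $f$ is typically of order $1/n$. They pointed out that this contradicts what the picture suggests, since the arithmetic of the point plays no role.

What, then, are the holes in the picture, and how large are they? We show that they live at smaller scales, which do depend on the order of the root of unity.

For $U\subset\C$, let $\mu_n(U)$ be the expected number of non-real roots of $f$ in $U$, with multiplicity. Let $\tilde\mu_n(U)$ be the same quantity when the $\xi_j$ are real standard Gaussians. Set
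$$r_d=n^{-1-(2\rho+1)\phi(d)/4}.$$

\begin{theorem}\label{thm:radius}
Fix $\rho\ge0$ and a primitive $d$-th root of unity $\zeta$, with $d\ge1$. For every $\ep>0$ there are $c,C>0$ with the following property. If $t>0$ is fixed and $B^*=B(\zeta,tr_d)\setminus\{\zeta\}$, then for all large $n$,
\begin{align*}
\text{[Inside]}\qquad& \mu_n(B^*)\le\ep\,\tilde\mu_n(B^*)&&\text{if }t\le c,\\
\text{[Outside]}\qquad& |\mu_n(B^*)-\tilde\mu_n(B^*)|\le\ep\,\tilde\mu_n(B^*)&&\text{if }t\ge C.
\end{align*}
\end{theorem}

For $\rho=0$ the radii are $n^{-5/4}$ at $\pm1$, then $n^{-3/2}$ for $d=3,4,6$, then $n^{-2}$ for $d=5,8,10,12$, and so on. The theorem also concerns the lower tail of the distance studied in \cite{NN}. We will see that, up to $o(\tilde\mu_n(B^*))$, the probability of a non-real root in $B^*$ is $\mu_n(B^*)$ for $d\ge3$ and $\mu_n(B^*)/2$ for $d\le2$.

We next describe the profile of the hole. For $\alpha\in\Q(\zeta)$ and a primitive $d$-th root of unity $\omega$, let $\alpha_\omega$ be the image of $\alpha$ under $\zeta\mapsto\omega$. Covolumes are taken for the Euclidean norm $(\sum_\omega|\alpha_\omega|^2)^{1/2}$, and $\sum'$ is the sum over $\omega\ne\zeta,\bar\zeta$. Let $L$ be the additive group generated by the numbers $w_j\zeta^j$, $j\ge0$. It has finite index in $\Z[\zeta]$, and equals $\Z[\zeta]$ when $\rho=0$. Put
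$$\sigma^2=\sum_{j=0}^nw_j^2,\qquad \gamma_n=\sum_{j=0}^nw_j\zeta^j ,$$
so that $f(\zeta)\in\gamma_n+2L$. Let $\psi_1,\psi_2$ be the monic orthogonal polynomials of degrees $1,2$ for the measure $(2\rho+1)\theta^{2\rho}d\theta$ on $[0,1]$, and let $h_1,h_2$ be their norms. For $t>0$, write $s=tnr_d$ and
$$(\nu,\lambda)=(2,\,h_1s)\quad\text{if }d\ge3,\qquad(\nu,\lambda)=(1,\,h_2s^2/2)\quad\text{if }d\le2 .$$
The profile is
\begin{equation}\label{eq:theta}
\Theta_n(t)=\frac{\covol(2L)}{(2\pi\sigma^2)^{\phi(d)/2}\lambda^\nu}\sum_{\alpha\in\gamma_n+2L}\frac{|\alpha|^2}{\sigma^2\lambda^2}\exp\Big(-\frac{\nu|\alpha|^2}{2\sigma^2\lambda^2}-\frac1{2\sigma^2}{\sum_\omega}'|\alpha_\omega|^2\Big).
\end{equation}
Our main theorem holds at every polynomial resolution in the region
$$\Omega_A=\{z:\ \big||z|-1\big|\le A/n,\ \ |\Im z|\ge n^{-A}\}.$$

\begin{theorem}\label{thm:density}
Fix $\rho\ge0$ and $A\ge1$. The following hold uniformly over discs $B\subset\Omega_A$ of radius at least $n^{-A}$.
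\begin{enumerate}
\item[(a)] Fix a primitive $d$-th root of unity $\zeta$. If $r_d(\log n)^{-A}\le|z-\zeta|\le A/n$ for all $z\in B$, then
$$\mu_n(B)=\int_B\Theta_n\big(|z-\zeta|/r_d\big)\,d\tilde\mu_n(z)+O\big(n^{-1/6}\tilde\mu_n(B)\big).$$
\item[(b)] There is an integer $q=q(\rho,A)$ such that, if all $z\in B$ are at distance at least $1/n$ from the $q$-th roots of unity, then $\mu_n(B)=(1+O(1/n))\,\tilde\mu_n(B)$.
\end{enumerate}
\end{theorem}

For $\rho=0$ we have $h_1^2=1/12$ and $h_2^2=1/180$. Up to $o(1)$, the profiles at $1$ and at $i$ are then
$$\sqrt{\frac2\pi}\,\frac{720^{3/2}}{t^6}\sum_{k\equiv n+1\ (2)}k^2e^{-360k^2/t^4}\qquad\text{and}\qquad\frac{576}{\pi t^4}\sum_{\alpha\in\gamma_n+2\Z[i]}|\alpha|^2e^{-12|\alpha|^2/t^2}.$$
These depend only on $n$ modulo $4$. When $\Z[\zeta]$ has infinitely many units, the dependence on $n$ is different. We call a function on $\R$ quasi-periodic if it is the restriction of a continuous function on a torus to an orbit of a linear flow.

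\begin{theorem}\label{thm:shape}
Fix $\rho$ and $\zeta$ as above.
\begin{enumerate}
\item[(a)] There is $c>0$ such that, uniformly in large $n$,
$$\Theta_n(t)\ll\exp(-ct^{-4/\phi(d)})\quad(t\le1),\qquad|\Theta_n(t)-1|\ll\exp(-ct^{4/\phi(d)})\quad(t\ge1).$$
\item[(b)] There is an integer $P$ such that the following holds on each residue class of $n$ modulo $P$. If $\phi(d)\le2$, then $\Theta_n(t)$ converges for every $t$. If $\phi(d)\ge4$, then for every $t$ it equals a quasi-periodic function of $\log n$ up to $o(1)$, and for some $t$ it has no limit. This function is periodic when $\phi(d)=4$.
\end{enumerate}
\end{theorem}

Universality of the roots at scale $1/n$ is due to Tao and Vu \cite{TV}, and to Do, Nguyen and Vu \cite{DNV} for the derivatives. Gaussian comparison at finer scales was developed by Konyagin and Schlag \cite{KS}, Cook and Nguyen \cite{CN}, and Michelen and Yakir \cite{MY1}. Drogin and Hern\'andez \cite{DH} obtained local limit theorems at super-polynomially small scales for Diophantine angles. Theorem \ref{thm:density}(b) is close in spirit to these results. However, the fine-scale comparisons exclude neighborhoods of the roots of unity of small order, and the holes lie well inside the excluded sets. The lattice structure at the roots of unity themselves was used by Peled, Sen and Zeitouni \cite{PSZ} to estimate the probability of a double root. To our knowledge, the radius $r_d$ and the profile \eqref{eq:theta} are new.

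\section{Proof sketch and ingredients}

The radius can be guessed from the norm argument behind bounds such as \cite{BP}, with typical sizes in place of maximal ones. The conjugates of the algebraic integer $f(\zeta)$ have size about $\sigma\asymp n^{\rho+1/2}$. A non-real root at distance $s/n$ from $\zeta$ reduces their product by a factor $s^2$. For $d\ge3$, this is because both $f(\zeta)$ and $f(\bar\zeta)$ become small. For $d\le2$, it is because the conjugate root is also near $\zeta$. A nonzero norm is at least $1$, which suggests $s\gg\sigma^{-\phi(d)/2}\asymp nr_d$.

To prove that this is the only obstruction, we compute a smoothed Kac--Rice density by Fourier inversion. A frequency contributes only if an associated exponential sequence is close to an integer sequence. We show that this integer sequence satisfies a linear recurrence whose characteristic roots are roots of unity. The idea of producing such a recurrence by the pigeonhole principle is taken from Konyagin's work on exponential sums \cite{K}; see also \cite[Section 2]{BV}. A related differencing argument appears in \cite{CN}. The norm inequality then determines all the contributing sequences. They are indexed by the dual lattice of $L$, and their total contribution is the Poisson dual of \eqref{eq:theta}.

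\medskip
{\bf Notations.} We write $\phi=\phi(d)$ and take $n$ large. The constants in $O(\cdot)$, $\ll$ and $\asymp$ may depend on all fixed parameters. For vectors in $\C^{n+1}$, $|y|$ is the Euclidean norm and $b\cdot y=\sum b_jy_j$. For $x\in\R$, $\|x\|$ is the distance to $\Z$. The shift of sequences on $\Z$ is $(Sy)_j=y_{j+1}$, and a polynomial $R$ \emph{annihilates} $y$ if $R(S)y=0$. We regard $w_j$ as a polynomial in $j$, and we view a sequence as a vector by restricting it to $0\le j\le n$. Integrals over $\C$ are with respect to area.

\section{Proof of Theorem \ref{thm:shape}: the shape of the profile}

\subsection{The dual series}
Let $L^*=\{\beta\in\Q(\zeta):\Tr(\beta L)\subset\Z\}$ and
$$Q(\beta)=\sigma^2\Big(\nu\lambda^2|\beta|^2+{\sum_\omega}'|\beta_\omega|^2\Big).$$
If the factor $|\alpha|^2/\sigma^2\lambda^2$ is deleted from \eqref{eq:theta}, what remains is $\covol(2L)$ times the sum of a Gaussian density over $\gamma_n+2L$. By Poisson summation, this equals $\sum_{\beta\in L^*}(-1)^{\Tr(\beta\gamma_n)}e^{-\pi^2Q(\beta)/2}$. The operator $1+\frac\lambda\nu\partial_\lambda$ restores the deleted factor, so
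\begin{equation}\label{eq:dual}
\Theta_n(t)=\sum_{\beta\in L^*}(-1)^{\Tr(\beta\gamma_n)}\big(1-\pi^2\sigma^2\lambda^2|\beta|^2\big)e^{-\pi^2Q(\beta)/2}.
\end{equation}

We have $\sigma^\phi\lambda^\nu\asymp t^2$, and nonzero elements of $L$ or $L^*$ have field norm $\gg1$ in absolute value. By the AM--GM inequality,
\begin{equation}\label{eq:min}
Q(\beta)\gg t^{4/\phi}\qquad(\beta\in L^*\setminus\{0\}).
\end{equation}
Likewise, the quadratic form in the exponent of \eqref{eq:theta} is $\gg t^{-4/\phi}$ on $L\setminus\{0\}$. If the nonzero vectors of a lattice of rank $\phi$ have length at least $\ell$, then packing balls gives, for fixed $\kappa>0$,
\begin{equation}\label{eq:pack}
\sum_{v\ne0}(1+|v|^2)e^{-\kappa|v|^2}\ll(1+\ell^{-\phi})e^{-\kappa\ell^2/2}.
\end{equation}
Applying this to \eqref{eq:theta} for $t\le1$ and to \eqref{eq:dual} for $t\ge1$ proves part (a).

\subsection{Dependence on the degree}
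Choose a positive integer $N_0$ with $N_0\Z[\zeta]\subset2L$. The sequence $w_j\zeta^j$ is periodic modulo $N_0\Z[\zeta]$, so $\gamma_n$ is periodic modulo $2L$. Let $P$ be a period, and restrict $n$ to one residue class. Then $\Gamma=\gamma_n+2L$ is fixed. If $\phi\le2$, then $\phi=\nu$ and \eqref{eq:theta} depends only on $\sigma\lambda$, which has a positive limit.

Suppose that $\phi=2k\ge4$. Let $\alpha_1=\alpha,\alpha_2,\dots,\alpha_k$ be the conjugates of $\alpha$ up to complex conjugation. For $X\in\R^k$ put
$$\vartheta(X)=\frac{\covol(2L)}{(2\pi)^k}\,e^{X_1+\dots+X_k}\sum_{\alpha\in\Gamma}e^{X_1}|\alpha_1|^2\exp\Big(-\sum_{i=1}^ke^{X_i}|\alpha_i|^2\Big).$$
With $\mathbf 1=(1,\dots,1)$ and $\mathbf e=(k-1,-1,\dots,-1)$, we have $\Theta_n(t)=\vartheta(x\mathbf 1+y\mathbf e)$, where
$$x=-\tfrac1k\log(\sigma^{2k}\lambda^2)=c_1-\tfrac2k\log t+o(1),\qquad y=x+(2\rho+1)\log n+c_2+o(1)$$
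for constants $c_1,c_2$. The units congruent to $1$ modulo $N_0$ preserve $\Gamma$ and have finite index in the unit group. By Dirichlet's unit theorem, $\vartheta$ is therefore periodic under a lattice of full rank in the hyperplane $\sum X_i=0$. This hyperplane contains $\mathbf e$. We obtain quasi-periodicity, and periodicity when $k=2$.

Assume that $\Theta_n(t)$ converges for every $t$. The successive values of $y$ tend to infinity with gaps tending to zero, and a quasi-periodic function with a limit at infinity is constant. Hence $\vartheta(x\mathbf 1+y\mathbf e)$ is independent of $y$ for every $x$. So is
$$\lim_{x\to\infty}-e^{-x}\log\vartheta(x\mathbf 1+y\mathbf e)=\min_{\alpha\in\Gamma\setminus\{0\}}\Big(e^{(k-1)y}|\alpha_1|^2+e^{-y}\sum_{i\ge2}|\alpha_i|^2\Big).$$
On $0\le y\le1$, the right side is a minimum of finitely many strictly convex functions. Each of them takes a given value at most twice, so the minimum is not constant. This contradiction proves part (b). \qed

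\section{Proof of Theorem \ref{thm:density}: the density of roots}

\subsection{The setup}
We prove both parts together. A point $z\in\Omega_A$ is \emph{admissible} if it satisfies the condition imposed on the points of $B$ in the part being proved. Let $\tau=n^{-M}$, where $M$ is a large constant. The integer $q$ will depend on $M$. In this section, exponents denoted by $C$ do not depend on $M$ or $q$.

For non-real $z$ with $\big||z|-1\big|\le A/n$, let $v=(w_jz^j)_j$. Let $V$ be the complex span of $v$ and $\bar v$, and let $\Pi$ be the orthogonal projection onto $V^\perp$. The real vectors in $V$ are
$$x(u)=uv+\bar u\bar v,\qquad u\in\C .$$
They satisfy $x(u)\cdot\xi=2\Re(uf(z))$. As sequences, they are annihilated by the real polynomial $H(X)=((X-z)(X-\bar z))^{\rho+1}$. Put
$$b=\Pi\big((jw_jz^{j-1})_j\big),\qquad p(z)=\int e^{-\pi^2|x(u)|^2/2}\,du .$$
For suitable deterministic $\kappa_1,\kappa_2$,
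\begin{equation}\label{eq:regress}
f'(z)=b\cdot\xi+\kappa_1f(z)+\kappa_2\overline{f(z)}.
\end{equation}
For Gaussian coefficients, $b\cdot\xi$ is independent of $f(z)$, and $p(z)$ is the density of $f(z)$ at $0$. By the Kac--Rice formula \cite[Chapter 6]{AW}, the density of $\tilde\mu_n$ is
$$p(z)\,\E\big(|f'(z)|^2\mid f(z)=0\big)=p(z)|b|^2 .$$

We record some crude bounds. The two coordinates $j=\rho,\rho+1$ give $|u_1v+u_2\bar v|\gg|\Im z|(|u_1|+|u_2|)$ and $p(z)\ll1/|\Im z|$. In particular, $|\kappa_1|,|\kappa_2|\le n^C$ on $\Omega_A$. Also $p(z)\gg\sigma^{-2}$. Applying $(S-z)(S-\bar z)$ to $b_j/w_j$ at $j=\rho$ gives $(z-\bar z)z^\rho$, so $|b|\gg|\Im z|$. Comparing $jz^{j-1}$ with $(z^j-\bar z^j)/(z-\bar z)$ gives $|b|\ll n^{\rho+3}|\Im z|$. Therefore
\begin{equation}\label{eq:crude}
\sigma^{-2}|\Im z|^2\ll p(z)|b|^2\ll n^{\rho+3}.
\end{equation}

Call $u$ \emph{resonant} if $|u|\le n^{M+1}$ and $\sum_{j=0}^n\|x_j(u)\|^2\le\log^2n$. We proceed in five steps.
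\begin{enumerate}
\item Show that for resonant $u$, the integer vector nearest to $x(u)$ is built from roots of unity of bounded order.
\item Show that this vector comes from an element of $L^*$.
\item Compute its projections on $V^\perp$ and on $b$.
\item Evaluate the Kac--Rice density smoothed at scale $\tau$.
\item Remove the smoothing.
\end{enumerate}
The next five subsections take these steps in order.

\subsection{Resonances come from roots of unity}

\begin{lemma}\label{lm:flat}
Let $y$ be annihilated by a monic polynomial of bounded degree $D$ whose roots have modulus $1+O(1/n)$. Let $J$ be an interval of integers with $n^{1/3}\le|J|\le n+1$. Then $|y_j|^2\ll|J|^{-1}\sum_{i\in J}|y_i|^2$ for all $j$ within bounded distance of $J$.
\end{lemma}

\begin{proof}
Let $z_1,\dots,z_D$ be the roots. For $1\le g\le n$, the polynomial $\prod_i(X^g-z_i^g)$ annihilates $y$. Its coefficients are bounded, and its two extreme coefficients have modulus $\asymp1$. Hence $|y_j|^2\ll\sum_{k=1}^D|y_{j\pm kg}|^2$, for either sign. For $j\in J$, choose the sign pointing to the farther end of $J$ and average over $g\le|J|/3D$. The case $g=1$ then extends the bound to nearby $j$.
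\end{proof}

Let $\mathcal L_q$ be the group of integer sequences annihilated by $(X^q-1)^q$. Note that $\mathcal L_q\subset\mathcal L_{q'}$ when $q$ divides $q'$.

\begin{lemma}\label{lm:inverse}
There is an even integer $q=q(\rho,M)$ such that, for $z\in\Omega_A$ and resonant $u$, the integer vector $a$ nearest to $x(u)$ belongs to $\mathcal L_q$.
\end{lemma}

\begin{proof}
Write $x=x(u)$. There is an interval $I\subset[0,n]$ of $\lfloor\sqrt n\rfloor$ integers on which $|x_j-a_j|\le n^{-1/5}$. Put $E=(M+\rho+2)(2\rho+2)$ and fix an integer $D>10E$.

Consider the polynomials $R$ of degree less than $D$ with integer coefficients in $[0,n^{1/10}]$. There are at least $n^{D/10}$ of them. The restrictions of $R(S)x$ to $I$ lie in a real space of dimension at most $2\rho+2$ and are bounded by $n^{M+\rho+2}$. They can thus be covered by $O(n^E)$ sets of diameter $1/4$ in the supremum norm. Subtracting two polynomials that fall in the same set, we get a nonzero $R\in\Z[X]$ with coefficients bounded by $n^{1/10}$ and $|R(S)x_j|\le1/4$ on $I$. Whenever $j,j+D\in I$,
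$$|R(S)a_j|\le1/4+Dn^{-1/10}<1,$$
so $R(S)a_j=0$.

Remove all factors $X$ from $R$. On an interval $J\subset I$ with $|J|\ge|I|-2D$, the vector $a$ agrees with a rational sequence $\hat a$ on $\Z$ that is annihilated by $R$. Let $G$ be the minimal polynomial of $\hat a$, normalized to be primitive in $\Z[X]$. It divides $R$, so $G(0)\ne0$ and its coefficients are $O(n)$.

Let $\alpha$ be a root of $G$. Its logarithmic Weil height $\operatorname{ht}(\alpha)$ is $O(\log n)$. By minimality, applying $G(X)/(X-\alpha)$ to $\hat a$ gives a sequence $\kappa\alpha^j$ with $\kappa\ne0$. When $j,j+D\in J$, the number $\kappa\alpha^j$ is the value at $\alpha$ of an integer polynomial of bounded degree with coefficients $n^{O(1)}$. So it also has height $O(\log n)$. Dividing two such numbers, taken from opposite ends of $J$, gives $\operatorname{ht}(\alpha)\ll n^{-1/2}\log n$. By the theorems of Northcott and Kronecker \cite[Chapter 1]{BG}, a nonzero algebraic number of bounded degree and sufficiently small height is a root of unity. Thus $G$ divides $(X^q-1)^q$ for an even $q$ depending only on $D$. Since $\hat a$ is integral on $J$, it lies in $\mathcal L_q$.

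Finally, let $J'\supset J$ be the largest interval in $[0,n]$ on which $a=\hat a$. The sequence $x-\hat a$ is annihilated by $(X^q-1)^qH$. For $j\in[0,n]$ adjacent to $J'$, Lemma \ref{lm:flat} gives $|x_j-\hat a_j|^2\ll n^{-1/2}\log^2n$, and hence $\hat a_j=a_j$. Therefore $J'=[0,n]$.
\end{proof}

\subsection{Only the nearest root of unity contributes}
For $\beta\in L^*$, define the integer sequence
$$a(\beta)_j=w_j\Tr(\beta\zeta^j)=w_j\sum_\omega\beta_\omega\omega^j .$$

\begin{lemma}\label{lm:classify}
Fix an even $q$. Let $z\in\Omega_A$, let $\zeta$ be a $q$-th root of unity nearest to $z$, and let $d$ be its order. Suppose that $|z-\zeta|\ge n^{-1/4}r_d$. If $a\in\mathcal L_q$ is nonzero and $|a-x(u)|\le\log n$ for some $u$, then $n|z-\zeta|\le n^{-1/5}$ and $a=a(\beta)$ for some $\beta\in L^*$.
\end{lemma}

\begin{proof}
Write $a_j=\sum_{\omega^q=1}P_\omega(j)\omega^j$ with $\deg P_\omega<q$. By uniqueness, $P_\omega\in\Q(\omega)[X]$, and conjugate roots of unity have conjugate polynomials. As $\mathcal L_q$ is finitely generated, the coefficients have bounded denominators.

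By Lemma \ref{lm:flat}, $y=a-x(u)$ is $O(n^{-1/2}\log n)$ on $[0,n+O(1)]$. Split the roots of $(X^q-1)^qH$ into clusters. These are $\{\zeta,z\}$ and $\{\bar\zeta,\bar z\}$ if $d\ge3$, or $\{\zeta,z,\bar z\}$ if $d\le2$, together with the remaining singletons. Since $q$ is even, distinct clusters are at distance $\gg1$. By B\'ezout's identity, the component of $y$ belonging to a cluster is obtained by applying a polynomial in $S$ of bounded degree with bounded coefficients. So each component is $O(n^{-1/2}\log n)$ on $[0,n]$.

For $0\le j<\rho$ we have $w_j=0$, so all the numbers $P_\omega(j)$ are $o(1)$. Their denominators are bounded, so they vanish. Thus $P_\omega(j)=w_jT_\omega(j)$ for polynomials $T_\omega$. If $T_\omega\ne0$, let $k$ be its degree and $\ell_\omega$ its leading coefficient. The product of the conjugates of $\ell_\omega$ has modulus $\gg1$.

Divide the components by $w_j\asymp n^\rho$ on $[n/2,n]$. A $k$-th difference with step $\asymp n$ gives
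\begin{equation}\label{eq:lead}
|\ell_\omega|\ll n^{-k-\rho-1/2}\log n\qquad(\omega\ne\zeta,\bar\zeta).
\end{equation}
Hence $T_\omega=0$ unless $\omega$ is conjugate to $\zeta$, and so $T_\zeta\ne0$.

Write $z=\zeta e^{\eta/n}$ with $|\eta|\le2n$, and let $s_1=\min(1,n|z-\zeta|)$. For $g=\min(\lfloor n/8\rfloor,\lceil n/|\eta|\rceil)$ we have $s_1\ll|g\eta/n|\le3$, and thus $|1-e^{g\eta/n}|\gg s_1$. If $d\ge3$, the component at $\zeta$, divided by $w_j\zeta^j$, is $T_\zeta(j)-ue^{j\eta/n}$. The operator $S^g-e^{g\eta/n}$ removes the exponential and multiplies the leading coefficient by $1-e^{g\eta/n}$. If $d\le2$, the conjugate exponential is also present, and we apply $S^g-e^{g\bar\eta/n}$ as well. In both cases we obtain a polynomial that is $O(n^{-\rho-1/2}\log n)$ on the integers of $[n/2,3n/4]$. Therefore
$$|\ell_\zeta|\ll s_1^{-2/\nu}\,n^{-k-\rho-1/2}\log n .$$
Multiplying over the conjugates and using \eqref{eq:lead}, we get
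$$s_1\ll nr_d\,(n^{-k}\log n)^{\phi/2}.$$
Since $nr_d\le n^{-1/4}$, this gives $n|z-\zeta|=s_1\le n^{-1/5}$. The assumed lower bound on $|z-\zeta|$ then forces $k=0$. So $a_j=w_j\Tr(\beta\zeta^j)$ with $\beta=\ell_\zeta$, and the integrality of $a$ says that $\beta\in L^*$.
\end{proof}

\subsection{The projections}
In the next lemma, $\lambda$ and $Q$ correspond to $t=|z-\zeta|/r_d$.

\begin{lemma}\label{lm:proj}
Let $\delta=n^{-1/5}$, and let $z\ne\zeta$ be non-real with $n|z-\zeta|\le\delta$. Uniformly in $\beta\in L^*$,
$$|\Pi a(\beta)|^2=(1+O(\delta))Q(\beta),\qquad\frac{|b\cdot a(\beta)|^2}{|b|^2}=\sigma^2\lambda^2|\beta|^2+O(\delta Q(\beta)).$$
Moreover, $p(z)\asymp\sigma^{-2}Y^{-1}$ and $|b|\asymp n\sigma Y$, where $Y=1$ if $d\ge3$ and $Y=n|\Im z|$ if $d\le2$.
\end{lemma}

\begin{proof}
For a function $F(\theta)$ on $[0,1]$ and a primitive $d$-th root of unity $\omega$, put $[F]_\omega=\sigma^{-1}(w_jF(j/n)\omega^j)_j$. Its norm is at most $\sup|F|$. For fixed polynomials $F,G$, Riemann sums and summation by parts give
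\begin{equation}\label{eq:orth}
\langle[F]_\omega,[G]_{\omega'}\rangle=\mathbf 1_{\omega=\omega'}\int_0^1F\bar G\,(2\rho+1)\theta^{2\rho}\,d\theta+O(1/n).
\end{equation}
Write $z=\zeta e^{\eta/n}$, so that $|\eta|=(1+O(1/n))\,n|z-\zeta|$. Then
$$v=\sigma[e^{\eta\theta}]_\zeta,\qquad b=\frac{n\sigma}z\,\Pi[\theta e^{\eta\theta}]_\zeta,\qquad a(\beta)=\sigma\sum_\omega\beta_\omega[1]_\omega .$$
Also $b\cdot a(\beta)=\langle b,\Pi a(\beta)\rangle$, since $a(\beta)$ is real. Vector error terms below are measured in norm.

Suppose $d\ge3$. Then $V$ has a basis within $O(\delta)$ of $[1]_\zeta,[1]_{\bar\zeta}$. Since $1=e^{\eta\theta}-\eta(\theta+O(\delta))$, we obtain from \eqref{eq:orth}
$$\Pi[1]_\zeta=-\eta\big([\psi_1]_\zeta+O(\delta)\big),\qquad\Pi[\theta e^{\eta\theta}]_\zeta=[\psi_1]_\zeta+O(\delta).$$
The vector $\Pi[1]_{\bar\zeta}$ is the conjugate of $\Pi[1]_\zeta$, and $\Pi[1]_\omega=[1]_\omega+O(\delta)$ for $\omega\ne\zeta,\bar\zeta$. Together with \eqref{eq:orth} and $|x(u)|\asymp\sigma|u|$, these formulas give all the claims.

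Suppose $d\le2$, and let $\mathcal D=(\partial_\theta-\eta)(\partial_\theta-\bar\eta)$. Then $V=\{[F]_\zeta:\mathcal DF=0\}$. The solutions with initial data $(1,0)$ and $(0,1)$ are $F_0=1+O(\delta)$ and $F_1=\theta+O(\delta)$. If $\mathcal DF=\kappa(1+O(\delta))$, then by variation of constants $F$ differs from a solution by $\frac\kappa2(\theta^2+O(\delta))$. Now $\mathcal D1=|\eta|^2$ and $\mathcal D(\theta e^{\eta\theta})=(\eta-\bar\eta)e^{\eta\theta}$. Hence
$$\Pi[1]_\zeta=\frac{|\eta|^2}2\big([\psi_2]_\zeta+O(\delta)\big),\qquad\Pi[\theta e^{\eta\theta}]_\zeta=\frac{\eta-\bar\eta}2\big([\psi_2]_\zeta+O(\delta)\big).$$
This gives the claims about $a(\beta)$ and $b$. Finally, $x(u)=\sigma[2\Re(u)F_0+2\Re(u\eta)F_1]_\zeta$, and the map $u\mapsto(\Re u,\Re(u\eta))$ has Jacobian $|\Im\eta|\asymp Y$. This gives the estimate for $p(z)$.
\end{proof}

\subsection{The smoothed Kac--Rice density}
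Take $q$ from Lemma \ref{lm:inverse}. In part (a), replace it by $dq$, so that the given $\zeta$ is the $q$-th root of unity nearest to every admissible point. Let
$$\chi_\tau(y)=\frac1{\pi\tau^2}e^{-|y|^2/\tau^2}=\int e^{2\pi i\Re(uy)}e^{-\pi^2\tau^2|u|^2}du,\qquad K(z)=\E\big(|f'(z)|^2\chi_\tau(f(z))\big).$$

\begin{lemma}\label{lm:KR}
Let $M$ be sufficiently large. Uniformly in admissible $z$,
$$\frac{K(z)}{p(z)|b|^2}=\begin{cases}\Theta_n(|z-\zeta|/r_d)+O(n^{-1/6})&\text{in part (a)},\\ 1+O(1/n)&\text{in part (b)}.\end{cases}$$
Furthermore, for every $\tau'\ge\tau$,
\begin{equation}\label{eq:smallball}
\P(|f(z)|\le\tau')\ll(\log n)^{2A}\,p(z)\,\tau'^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal B=L^*$ if we are in part (a) and $n|z-\zeta|\le n^{-1/5}$. Otherwise let $\mathcal B=\{0\}$, with $a(0)=0$. By Lemma \ref{lm:proj}, \eqref{eq:min} and \eqref{eq:pack},
$$\Sigma:=\sum_{\beta\in\mathcal B}e^{-|\Pi a(\beta)|^2}\ll(\log n)^{2A}.$$
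For $\beta\in\mathcal B$, put $U_\beta=\{u:|x(u)-a(\beta)|\le\log n\}$. By Lemmas \ref{lm:inverse} and \ref{lm:classify}, these sets contain every resonant $u$. On $U_\beta$, Lemma \ref{lm:flat} shows that $y=x(u)-a(\beta)$ satisfies
\begin{equation}\label{eq:sup}
\max_{0\le j\le n}|y_j|\ll|y|/\sqrt n .
\end{equation}
In particular, the sets $U_\beta$ are disjoint. If $\beta\ne0$ and $U_\beta$ is nonempty, then $Q(\beta)\ll\log^2n$, so $|a(\beta)|\ll\lambda^{-1}\log n$. Thus $|u|\le n^C$ on all the $U_\beta$, and for large $M$ we have $e^{-\pi^2\tau^2|u|^2}=1+O(1/n)$ there. We will also use that, for a real vector $a$ and $\kappa>0$,
\begin{equation}\label{eq:gauss}
\int e^{-\kappa|x(u)-a|^2}du=\frac{\pi^2}{2\kappa}\,p(z)\,e^{-\kappa|\Pi a|^2}.
\end{equation}

We first prove \eqref{eq:smallball}. Since $|\cos\pi x|\le e^{-4\|x\|^2}$,
$$\E\chi_{\tau'}(f(z))\le\int\exp\Big(-4\sum_j\|x_j(u)\|^2\Big)e^{-\pi^2\tau^2|u|^2}du .$$
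Outside $\bigcup U_\beta$, either $|u|>n/\tau$ or the first factor is at most $e^{-4\log^2n}$. This part of the integral is smaller than any power of $1/n$. By \eqref{eq:gauss}, we get
\begin{equation}\label{eq:chi}
\E\chi_{\tau'}(f(z))\ll p(z)\Sigma,
\end{equation}
which implies \eqref{eq:smallball}.

By \eqref{eq:regress}, $|f'(z)|^2=|b\cdot\xi|^2+O(n^C|f(z)|)$. As $|y|\chi_\tau(y)\ll\tau\chi_{2\tau}(y)$, the bound \eqref{eq:chi} gives
$$K(z)=\int\Psi(u)e^{-\pi^2\tau^2|u|^2}du+O(n^C\tau),\qquad\Psi(u)=\E\big(|b\cdot\xi|^2e^{i\pi x(u)\cdot\xi}\big).$$
By \eqref{eq:crude}, the error is $O(p(z)|b|^2/n)$ for large $M$. When the square in $\Psi$ is expanded, each term contains all but at most two of the factors $\cos\pi x_j(u)$. Hence $|\Psi(u)|\ll n|b|^2\exp(-4\sum_j\|x_j(u)\|^2)$, and the complement of $\bigcup U_\beta$ is again negligible.

On $U_\beta$ we have $e^{i\pi a(\beta)\cdot\xi}=(-1)^{\Tr(\beta\gamma_n)}$. Therefore
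$$\Psi(u)=(-1)^{\Tr(\beta\gamma_n)}\prod_j\cos\pi y_j\cdot\Big(\sum_j|b_j|^2(1+\tan^2\pi y_j)-\Big|\sum_jb_j\tan\pi y_j\Big|^2\Big).$$
By \eqref{eq:sup}, the product is $e^{-\pi^2|y|^2/2}(1+O(|y|^4/n))$. The first sum is $|b|^2(1+O(|y|^2/n))$, and the second is $\pi b\cdot y+O(|b||y|^3/n)$. Since $b\perp V$, we have $b\cdot y=-b\cdot a(\beta)$. So
$$\Psi(u)=(-1)^{\Tr(\beta\gamma_n)}\big(|b|^2-\pi^2|b\cdot a(\beta)|^2\big)e^{-\pi^2|y|^2/2}+O\big(|b|^2e^{-|y|^2}/n\big).$$
When $|y|>\log n$, the main term is itself bounded by the error term. We may thus integrate it over all of $\C$. Using \eqref{eq:gauss} and summing over $\beta$, we find
$$\frac{K(z)}{p(z)|b|^2}=\sum_{\beta\in\mathcal B}(-1)^{\Tr(\beta\gamma_n)}\Big(1-\pi^2\frac{|b\cdot a(\beta)|^2}{|b|^2}\Big)e^{-\pi^2|\Pi a(\beta)|^2/2}+O(\Sigma/n).$$

If $\mathcal B=L^*$, then by Lemma \ref{lm:proj} this sum differs from \eqref{eq:dual} by $O(n^{-1/5}\Sigma)$. If $\mathcal B=\{0\}$, the right side is $1+O(1/n)$, which settles part (b). In part (a), the case $\mathcal B=\{0\}$ means that $t=|z-\zeta|/r_d\ge n^{1/20}$, and then $\Theta_n(t)=1+O(1/n)$ by Theorem \ref{thm:shape}(a).
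\end{proof}

\subsection{Removing the smoothing}

\begin{lemma}\label{lm:rouche}
Let $U$ be an open set of admissible points, bounded by $O(1)$ segments and circular arcs. Then $\mu_n(U)=\int_UK(z)\,dz+O(n^C\tau)$.
\end{lemma}

\begin{proof}
Let $Z$ be a standard complex Gaussian, independent of $f$. By the change of variables $y=f(z)$, the integral $\int_UK$ is the expected number of roots of $f-\tau Z$ in $U$. By Rouch\'e's theorem, $f$ and $f-\tau Z$ have equally many roots in $U$, unless $|Z|>n$ or $\min_{\partial U}|f|\le n\tau$.

The first event has probability $e^{-n^2}$. Since $|f'|\ll n^{\rho+2}$ on $\Omega_A$, the second implies that $|f|\le2n\tau$ at one of $O(n^{\rho+2}/\tau)$ fixed points of $\partial U$. These points are admissible, so by \eqref{eq:smallball} this has probability $O(n^C\tau)$. Both polynomials have $n$ roots in all, and the lemma follows.
\end{proof}

A disc $B$ as in Theorem \ref{thm:density} has $\tilde\mu_n(B)\ge n^{-C}$, by \eqref{eq:crude}. Choose $M$ so large that the error in Lemma \ref{lm:rouche} is $O(\tilde\mu_n(B)/n)$. Integrating Lemma \ref{lm:KR} over $B$ proves the theorem. \qed

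\section{Proof of Theorem \ref{thm:radius}: the radius of the hole}

Two regions remain to be treated: the center of the hole and, when $d\le2$, a thin strip along the real axis. Fix $t>0$, and let $B=B(\zeta,tr_d)$ and $s_0=nr_d$. Put $m=2/\nu$, so that $m=1$ for $d\ge3$ and $m=2$ for $d\le2$. By Lemma \ref{lm:proj},
\begin{equation}\label{eq:mass}
\tilde\mu_n(B(\zeta,r))\asymp(nr)^{m+1}\qquad(nr\le n^{-1/5}).
\end{equation}
We use the previous section with $A$, and then $M$, sufficiently large.

Let $\mathcal E$ be the event that $|f|\le\sigma\log n$ on $B(\zeta,3/n)$ and at all primitive $d$-th roots of unity. Hoeffding's inequality on a net of polynomial size gives $\P(\mathcal E^c)\le e^{-c\log^2n}$, so $\mathcal E^c$ is negligible below. On $\mathcal E$, if $|z-\zeta|\le1/n$ and $f$ has at least $k$ roots within distance $r\le1/n$ of $z$, then Jensen's formula gives
\begin{equation}\label{eq:jensen}
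|f(z)|\le(nr)^k\sigma\log n .
\end{equation}

\subsection{The center}
Let $N$ be the number of all roots in $B$, including real roots and roots at $\zeta$. The point $z_0=\zeta+ir_d$ is admissible, and $p(z_0)\asymp\sigma^{-2}s_0^{1-m}$. By \eqref{eq:jensen} and \eqref{eq:smallball},
$$\P(N\ge k)\le(\log n)^{O(1)}s_0^{2k+1-m}\qquad(1\le k\le5).$$
Since $N\le n$ and $ns_0^4\le1$, it follows that
\begin{equation}\label{eq:many}
\E(N\mathbf 1_{N>m})\le5\,\P(N\ge m+1)+n\,\P(N\ge m+3)=o(s_0^{m+1}).
\end{equation}
When $N\le m$, the number of non-real roots in $B^*$ is $0$ or $m$. So \eqref{eq:many} also proves the statement about probabilities made after Theorem \ref{thm:radius}.

Let $B_0$ be the closed disc of radius $r_d(\log n)^{-\phi}$ about $\zeta$. Suppose that $\mathcal E$ holds and that $B_0\setminus\{\zeta\}$ contains a non-real root. Then it contains at least $m$ roots. Applying \eqref{eq:jensen} at $\zeta$ and using $m\nu=2$, we get
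$$\prod_\omega|f(\omega)|\le(\sigma\log n)^\phi\,s_0^2(\log n)^{-2\phi}\ll(\log n)^{-\phi},$$
where $\omega$ runs over the primitive $d$-th roots of unity. The left side is an integer, so $f(\zeta)=0$ and $N>m$. By \eqref{eq:many},
$$\mu_n(B_0\setminus\{\zeta\})=o(s_0^{m+1}).$$
The same bound holds for $\tilde\mu_n(B_0)$, by \eqref{eq:mass}.

\subsection{The strip}
Let $W=\{z\in B\setminus B_0:|\Im z|\le n^{-A}\}$. This set is empty for $d\ge3$, so suppose $d\le2$. We can choose at most $n^A$ admissible points $z_l$, with $\Im z_l=n^{-A}$, such that every conjugate pair in $W$ lies within $3n^{-A}$ of one of them. On $\mathcal E$, a non-real root in $W$ forces $|f(z_l)|\le9n^{2-2A}\sigma\log n$ for some $l$. As $p(z_l)\asymp\sigma^{-2}n^{A-1}$, the bound \eqref{eq:smallball} gives
$$\mu_n(W)\le(\log n)^{O(1)}\,n\cdot n^A\cdot n^{A-1}\cdot n^{4-4A}=(\log n)^{O(1)}n^{4-2A}.$$
Also $\tilde\mu_n(W)\ll n^{\rho+3-A}$, by \eqref{eq:crude}. Both quantities are $o(s_0^{m+1})$ for large $A$.

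\subsection{Conclusion}
Apply Lemmas \ref{lm:KR} and \ref{lm:rouche} to $U=B\setminus(B_0\cup W)$. Since $\Theta_n$ is uniformly bounded, the estimates for $B_0$ and $W$ yield
$$\mu_n(B^*)=\int_{B^*}\Theta_n\big(|z-\zeta|/r_d\big)\,d\tilde\mu_n(z)+o\big(\tilde\mu_n(B^*)\big).$$
If $t$ is small enough, the integrand is at most $\ep/2$, by Theorem \ref{thm:shape}(a). This is the first assertion.

For the second, choose $t_0$ such that $|\Theta_n-1|\le\ep/3$ on $[t_0,\infty)$. By \eqref{eq:mass}, the disc $B(\zeta,t_0r_d)$ carries a fraction $O((t_0/t)^{m+1})$ of $\tilde\mu_n(B^*)$. Its contribution to the relative error is therefore at most $\ep/3$ once $t$ is large enough. \qed

\end{document}
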